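# Derivative Accuracy of Sketched Hierarchical Covariance Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-free likelihood methods compress a covariance matrix $K(\theta)$ by randomized sketching and obtain the score and the Fisher information by differentiating the compression. We ask when this procedure approximates $K'(\theta)$. Suppose that an off-diagonal block stays within $\epsilon$ of rank $k$. We prove that every compression to rank $O(k)$ that uses $K$ and its first $r$ derivatives at the current parameter has worst-case derivative error at least of order $\epsilon^{r/(r+1)}$. This holds even for a low-rank polynomial plus a constant matrix. A regularized sketch attains this order. For the usual case $r=0$, the error therefore does not vanish with $\epsilon$. Such failures are rare in $\theta$: for analytic families, the differentiated range finder has error $\epsilon\,\mathrm{polylog}(1/\epsilon)$ at most parameter values, with no assumption of a singular value gap. In the multilevel construction we exhibit a further instability, which can affect every parameter value, and remove it while retaining a logarithmic number of model applications.

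**Key words.** Gaussian process, hierarchical matrices, randomized sketching, automatic differentiation, score equations, lower bounds.

**AMS subject classifications.** 65F55, 65D25, 68W20, 62F10

## 1. Introduction

Likelihood inference for Gaussian processes requires repeated computations with a large covariance matrix $K(\theta)$. Hierarchical off-diagonal low-rank (HODLR) approximations make these computations affordable [1]. When $K$ is defined by a physical model and is available only through products with vectors, the approximation can be built one level at a time by applying the randomized range finder [10] to the off-diagonal blocks. This procedure is known as peeling [15, 16].

The score equations and the Fisher information also involve $K'(\theta)$. Geoga, Anitescu and Stein [9] differentiate a Nyström-based HODLR approximation $\hat K(\theta)$ of an explicit kernel. Chen and Anitescu [5] extend this idea to the matrix-free setting by freezing the random test matrices and differentiating the entire construction. The resulting $\hat K'$ is again a HODLR matrix, and the computed score is the exact gradient of the computed likelihood. Its accuracy is supported in [5] by experiments. Since two functions can be close while their derivatives are not, it is natural to ask: *when is the derivative of the sketched covariance close to the derivative of the covariance?*

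The error analyses known to us concern values. Kressner and Lam [13] bound the error of a fixed sketch applied to a parameter-dependent matrix. Error propagation in peeling is analyzed in [4], and adaptive error control is developed in [3]. In dynamical low-rank approximation, bounds require either a lower bound on the retained singular values [12] or that the derivative be nearly tangent to the low-rank manifold [11]. For a sketch, the first condition is undesirable, and the second is part of what must be proved. Separable expansions in $\theta$ [14] avoid the issue by replacing the construction at the current parameter with a precomputation over the parameter domain.

In this work we answer the question in three parts.

(a) We determine the best worst-case derivative accuracy for compressing a block from information at the current parameter. With $r$ derivatives it is of order $\epsilon^{r/(r+1)}$ (Theorems 3.1 and 4.5). The construction in [5] has $r=0$.

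(b) We bound the derivative error of the range finder without any spectral gap. At most parameter values it attains the optimal power of $\epsilon$, simultaneously for every degree of smoothness (Theorem 4.1 and Corollary 4.3).

(c) We show that the multilevel construction of [5] can have arbitrarily large derivative error at every parameter value. We then prove error bounds for a modified construction (Proposition 5.1 and Theorem 5.2).

Section 2 introduces the matrix families and our measure of their variation. Section 3 contains the lower bound, and Section 4 treats a single sketched block. Section 5 covers the full construction, the score and the Fisher information. We close with a discussion in Section 6. Two longer proofs are placed in the appendices.

## 2. Low-rank Families and Differentiated Sketches

We take a scalar parameter $\theta\in[0,1]$ and assume exact arithmetic. For constructions that use only $K(\theta)$, our bounds apply to each partial derivative in a multiparameter model. The letters $c,C$ denote positive absolute constants unless a dependence is indicated.

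### 2.1. The Range Finder

Let $B(\theta)$ be an off-diagonal block with at least $s$ rows and columns. Draw once a matrix $\Omega$ with $s$ columns and independent $N(0,1/s)$ entries. The range finder computes
$$Y=B\Omega,\qquad P=YY^+,\qquad \hat B=PB,\qquad E=B-\hat B .$$
Where $Y$ has full column rank,
$$P'=(I-P)Y'Y^+ +\big[(I-P)Y'Y^+\big]^T. \tag{2.1}$$
The differentiated QR factorization in [5] evaluates the corresponding $\hat B'$.

### 2.2. Classes of Families

Let $\mathrm{tail}_k(X)$ be the Frobenius distance from $X$ to the matrices of rank at most $k$. Throughout, $k\ge2$ and $0<\epsilon\le1/2$. We consider families satisfying $\mathrm{tail}_k(B(\theta))\le\epsilon$ and $\|B(\theta)\|_F\le1$ on $[0,1]$.

- Such a family belongs to $\mathcal C_r(k,\epsilon)$ if it is $C^{r+1}$ and $\|B^{(r+1)}\|_F\le1$.
- It belongs to $\mathcal A(k,\epsilon)$ if it is holomorphic, with $\|B\|_F\le1$, on a fixed complex neighborhood $U$ of $[0,1]$.

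We do not assume that any low-rank approximant depends continuously on $\theta$.

**Lemma 2.1.** *Let $B\in\mathcal C_r(k,\epsilon)$ and let $J\subset[0,1]$ be an interval of length $\delta$. There is a matrix polynomial $A$ of degree at most $r$, whose columns lie in a fixed space of dimension at most $(r+1)k$, such that on $J$*
$$\delta^j\|B^{(j)}-A^{(j)}\|_F\le C_r(\epsilon+\delta^{r+1}),\qquad 0\le j\le r+1 .$$

*Proof.* Let $A$ interpolate best rank-$k$ approximations of $B$ at $r+1$ equispaced nodes in $J$. A Taylor polynomial $T$ of degree $r$, centered in $J$, satisfies $\delta^j\|B^{(j)}-T^{(j)}\|_F\le\delta^{r+1}$. At the nodes, $\|T-A\|_F\le\epsilon+\delta^{r+1}$. Apply the Lagrange formula to $T-A$. ∎

### 2.3. Relative Speed

Let $u_i,v_j$ be complete systems of singular vectors of $X(\theta)$, and extend the singular values $\sigma_i$ by zeros. For $\mu>0$ define the *relative speed*
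$$\nu_\mu(X)=\Big(\sum_{i,j}\frac{(u_i^TX'v_j)^2}{\mu^2+\sigma_i^2+\sigma_j^2}\Big)^{1/2}.$$
It is nonincreasing in $\mu$. It is large when $X$ moves quickly in directions where $X$ is small.

**Lemma 2.2.** *We have*
$$\nu_\mu(X)^2=\min\big\{\|L\|_F^2+\|R\|_F^2+\mu^{-2}\|N\|_F^2:\ X'=LX+XR+N\big\}. \tag{2.2}$$
*Appending zero columns does not increase $\nu_\mu$. If $\|G\|_2\le\mu$, then*
$$\nu_\mu(X+G)\le5\nu_\mu(X)+\|G'\|_F/\mu. \tag{2.3}$$

*Proof.* In the singular bases the constraint reads $X'_{ij}=L_{ij}\sigma_j+\sigma_iR_{ij}+N_{ij}$. Minimizing entry by entry gives (2.2). A decomposition can be padded with zeros. For (2.3), keep the optimal $L,R$ and replace $N$ by $N+G'-LG-GR$. ∎

## 3. Limits of Differentiable Compression

We embed a block with $\|B\|_2\le1/2$ in the well-conditioned covariance matrix
$$K=\begin{bmatrix}I&B\\B^T&I\end{bmatrix}.$$
Any HODLR approximation with this top-level partition must compress $B$. The results of this section therefore apply to entire constructions.

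### 3.1. An Example

Let $B(\theta)=\epsilon m^{-1/2}I_m+\theta uu^T$ near $\theta=0$, where $\|u\|=1$. This family is within $\epsilon$ of a rank-one family with exactly the same derivative. At $\theta=0$, formula (2.1) gives
$$\hat B'=Puu^TP+2Puu^T(I-P)+(I-P)uu^TP .$$
Hence $\mathbb E\|\hat B'\|_F^2\le5\,\mathbb E\|Pu\|^2=5s/m$, whereas $\|B'\|_F=1$. For $m\gg s$, almost all of the derivative is lost, however small $\epsilon$ may be.

### 3.2. A Lower Bound for Every Rule

A *rule of order $r$ and rank $s$* is a map
$$\hat B(\theta)=\Phi\big(\theta,B(\theta),\dots,B^{(r)}(\theta)\big),\qquad\operatorname{rank}\hat B(\theta)\le s .$$
The map may be random, provided it is drawn once, and it may be arbitrarily expensive. We require $\hat B$ to be almost surely absolutely continuous, so that its derivative accounts for its increments. This is used only along the path constructed below, on which the range finder is almost surely well defined and continuous, and smooth on each polynomial piece.

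**Theorem 3.1.** *Let $s\ge k$, let the block have at least $5s$ rows and columns, and let $\epsilon\le\epsilon_0(r,s/k)$. For every rule of order $r$ and rank $s$ there are a family*
$$B(\theta)=G+p(\theta)Z,\qquad \|G\|_F\le\epsilon,\quad \operatorname{rank}Z=k,\quad\|Z\|_F=1,$$
*and a parameter value at which*
$$\mathbb E\|B'-\hat B'\|_F\ge c_r\,\frac ks\,\epsilon^{r/(r+1)} .$$
*Here $p$ is a polynomial of degree at most $r+1$, with $|p^{(j)}|\le1/4$ on $[0,1]$ for all $j\ge0$.*

The rank-$k$ family $pZ$ has error at most $\epsilon$ and no derivative error. The obstruction thus comes from the information available to the rule.

*Proof.* Put $q=\lceil4s/k\rceil$ and $\alpha=\epsilon/(2\sqrt q)$. Let $Z_1,\dots,Z_q$ have disjoint diagonal supports, each consisting of $k$ entries equal to $k^{-1/2}$.

Let $\phi$ be the integral of the cardinal B-spline of degree $r$. It is $C^r$, equals $0$ on $(-\infty,0]$ and $1$ on $[r+1,\infty)$, and is a polynomial of degree at most $r+1$ between consecutive integers. With $h=(\alpha/\beta)^{1/(r+1)}$ and $\beta>0$ to be chosen, define
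$$B_*(\theta)=\alpha\sum_{i=1}^q\big[1+\phi\big(\theta/h-(i-1)(r+1)\big)\big]Z_i,\qquad 0\le\theta\le\Theta:=q(r+1)h .$$
For small $\epsilon$ we have $\Theta\le1$.

On each interval $[jh,(j+1)h]$ only one coefficient varies. There $B_*$ coincides with a family $G+pZ_i$, where $\|G\|_F\le2\alpha\sqrt q=\epsilon$. All derivatives of the polynomial $p$, including $p$ itself, are bounded on $[0,1]$ by $C_r\alpha h^{-(r+1)}=C_r\beta$. Choose $\beta=\beta(r)$ to make this at most $1/4$.

Since $B_*$ is $C^r$, the outputs for consecutive families agree at their common endpoint. They join to an absolutely continuous path $\hat B_*$ whose total increment has rank at most $2s$. The total increment of $B_*$ has norm $\epsilon/2$ and has $qk\ge4s$ equal nonzero singular values. Therefore, almost surely,
$$\int_0^\Theta\|B_*'-\hat B_*'\|_F\,d\theta\ge\epsilon/\sqrt8 .$$
Take expectations and use $\Theta\le C_r(s/k)\epsilon^{1/(r+1)}$. ∎

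## 4. Derivatives of Sketched Blocks

### 4.1. Error at a Given Parameter

The factor $Y^+$ in (2.1) can be arbitrarily large. Nevertheless, the derivative error is controlled by the relative speed.

**Theorem 4.1.** *At a given $\theta$, suppose that $\mathrm{tail}_k(B)\le\epsilon$ and $\operatorname{rank}B\ge s\ge2k+2$. The range finder satisfies, for every $t>0$,*
$$\mathbb P\big(\|E'\|_F>t\big)\le C s\log s\ \frac{\epsilon\,\nu_\epsilon(B)}t .$$

*Proof.* Scaling $\Omega$ does not change $P$, so we take standard normal entries. Put $\nu=\nu_\epsilon(B)$, and write $B'=LB+W$ with $W=BR+N$, using the minimizer in (2.2). Since $E'$ is linear in $B'$, we treat the two directions separately.

Let $P_i$ be the projector computed without column $\omega_i$ of $\Omega$. Set
$$E_i=(I-P_i)B,\qquad W_i=(I-P_i)W,\qquad z_i=E_i\omega_i.$$
A range finder with $k+p$ columns has mean Frobenius error at most $(1+k/(p-1))^{1/2}\mathrm{tail}_k(B)$ [10, Theorem 10.5]. Consequently
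$$\mathbb E\|E\|_F\le\mathbb E\|E_i\|_F\le\sqrt2\,\epsilon,\qquad\mathbb E\|W_i\|_F\le3\epsilon\nu. \tag{4.1}$$

*The direction $LB$.* Here $Y'=LY$, and (2.1) gives $E'=(I-P)LE-PL^TE$. Its norm is at most $2\nu\|E\|_F$, so Markov's inequality applies.

*The direction $W$.* Row $i$ of $Y^+$ is $z_i^T/\|z_i\|^2$, a leave-one-out identity of the kind used in [8]. Hence
$$E'=(I-P)W-\sum_{i=1}^s\frac{(I-P)W\omega_i\,z_i^TE_i+z_i\,[(I-P)W\omega_i]^TE}{\|z_i\|^2}.$$
Since the range of $P_i$ is contained in that of $P$,
$$\|E'\|_F\le\|W_1\|_F+2\sum_i\chi_i,\qquad\chi_i=\frac{\|W_i\omega_i\|\,\|E_i\|_2}{\|E_i\omega_i\|}.$$
Condition on the other columns, and let $v$ be a leading right singular vector of $E_i$. Write $\omega_i=gv+\omega_i^\perp$, where $g$ is standard normal and independent of $\omega_i^\perp$. Then
$$\chi_i\le\|W_i\|_F+\|W_i\omega_i^\perp\|/|g| .$$
From $\mathbb P(|g|<x)\le x$ and (4.1), we obtain $\mathbb P(\chi_i>t)\le a/t$ with $a=12\epsilon\nu$.

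The terms with $\chi_i\le t/(2s)$ sum to at most $t/2$. Also
$$\mathbb E[\chi_i\mathbf 1_{t/(2s)<\chi_i\le t}]\le a(1+\log2s).$$
It follows that $\mathbb P(\sum_i\chi_i>t)\le sa(3+2\log2s)/t$, which completes the proof. ∎

*Heavy tails.* The decay $1/t$ cannot be improved. Take $B=\operatorname{diag}(\sigma_1,\dots,\sigma_s,0)$ with all $\sigma_i>0$, and $B'=e_{s+1}e_{s+1}^T$. Let $\Omega_1$ and $w^T$ be the first $s$ rows and the last row of $\Omega$. The last row of $E'$ is $(-w^T\Omega_1^{-1},1)$, whose first $s$ entries are Cauchy distributed. Since $\sigma_{k+1},\dots,\sigma_s$ may be tiny, oversampling does not remove this tail.

### 4.2. Error at Most Parameters

The relative speed can be of order $1/\epsilon$, as in Section 3.1. A smooth, nearly low-rank family cannot sustain such a speed.

**Theorem 4.2.** *We have $\int_0^1\nu_\epsilon(B)\,d\theta\le\mathcal L$, where*
$$\mathcal L=\begin{cases}C_r\,k\,\epsilon^{-1/(r+1)},&B\in\mathcal C_r(k,\epsilon),\\[2pt] C_U\,k\log^4(1/\epsilon),&B\in\mathcal A(k,\epsilon).\end{cases}$$

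The proof, given in Appendix A, bounds the distance traveled by the graph of $B/\rho$ in a Grassmannian at each scale $\rho\ge\epsilon$. Integrating Theorem 4.1 over $\theta$ now gives the following.

**Corollary 4.3.** *Let $B$ belong to either class, with $\operatorname{rank}B\ge s\ge2k+2$ almost everywhere. Let $\theta$ be uniform on $[0,1]$ and independent of $\Omega$. With probability at least $1-\eta$,*
$$\|B'-\hat B'\|_F\le C\eta^{-1}(s\log s)\,\epsilon\mathcal L .$$

The bound does not depend on the size of the block, and the algorithm does not need to know $r$.

The power $\epsilon^{r/(r+1)}$ is optimal on $\mathcal C_r$ among all differentiable rank-$s$ approximants. To see this, let $Z$ have unit Frobenius norm and $4s$ equal nonzero singular values. Take $B=\epsilon\sin(\theta/\delta)Z$ with $\delta=\epsilon^{1/(r+1)}$. Any $\hat B'$ is a limit of difference quotients and so has rank at most $2s$. Its error is therefore at least $\epsilon^{r/(r+1)}|\cos(\theta/\delta)|/\sqrt2$.

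### 4.3. A Regularized Range Finder

To remove the heavy tails, we replace the QR factor of $Y=X\Omega$ by a damped polar factor:
$$Q=Y(Y^TY+\mu^2I)^{-1/2},\qquad M=I-QQ^T,\qquad E=MX. \tag{4.2}$$
Ridge regularization is a standard device in the analysis of sketches; see, for example, [6]. Here it makes $Q$ a smooth function of $Y$, with $\|Q\|_2\le1$.

**Lemma 4.4.** *At a given $\theta$, suppose that $X=A+G$, where $\operatorname{rank}A\le k$, $\|G\|_2\le\mu$ and $\|G\|_F\le\sqrt k\,\mu$. Let $s\ge\max(2k,12)$. There is a random variable $\gamma\ge1$, with $\mathbb P(\gamma>6t)\le5t^{-s/2}$ for $t\ge1$, such that*
$$\|E\|_F\le C\gamma^2\sqrt k\,\mu,\qquad\|E'\|_F\le C\gamma^5\mu\,\nu_\mu(X),\qquad\|Q'\|_F\le C\gamma^3\nu_\mu(X).$$
*In particular, $\mathbb E\gamma^5\le C$.*

The proof is in Appendix B.

### 4.4. Attaining the Lower Bound

Regularization alone cannot overcome Theorem 3.1. We also include derivatives in the sketch. Let $B\in\mathcal C_r(k,\epsilon)$, put $\delta=\epsilon^{1/(r+1)}$, and define
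$$\mathcal B=[\,B,\ \delta B',\ \dots,\ \delta^rB^{(r)}\,].$$
By Lemma 2.1,
$$\mathrm{tail}_{k_r}(\mathcal B)\le\epsilon_r,\qquad\text{where } k_r=(r+1)k,\quad\epsilon_r=C_r\epsilon. \tag{4.3}$$

Differentiation shifts the blocks of $\mathcal B$. That is,
$$\mathcal B'=\delta^{-1}\mathcal BT+[0,\dots,0,\delta^rB^{(r+1)}]$$
for a block shift $T$ with $\|T\|_2\le1$. Let $\Pi$ project onto the leading $k_r$ right singular vectors of $\mathcal B$. Taking $L=0$ and $R=\Pi T/\delta$ in (2.2) gives, at every $\theta$,
$$\mu\,\nu_\mu(\mathcal B)\le(\mu\sqrt{k_r}+\epsilon_r)/\delta+\delta^r. \tag{4.4}$$

**Theorem 4.5.** *Compute $Q$ by (4.2) from $\mathcal B\Omega$, with $\mu=\epsilon_r/\sqrt{k_r}$ and $s\ge\max(4k_r,12)$. Then $\hat B=QQ^TB$ is a rule of order $r$ and rank $s$. For every $B\in\mathcal C_r(k,\epsilon)$ and every $\theta$,*
$$\mathbb E\|B-\hat B\|_F\le C_r\epsilon,\qquad\mathbb E\|B'-\hat B'\|_F\le C_r\,\epsilon^{r/(r+1)} .$$

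*Proof.* By (4.3), the remainder after truncating $\mathcal B$ to rank $2k_r$ has spectral norm at most $\mu$ and Frobenius norm at most $\epsilon_r$. Apply Lemma 4.4 with rank $2k_r$, followed by (4.4). The error $B-\hat B$ is the first block of $M\mathcal B$. ∎

For $s=6(r+1)k$, Theorems 3.1 and 4.5 match up to constants that depend only on $r$.

## 5. Differentiating the HODLR Construction

### 5.1. Construction from Matrix-vector Products

Consider a binary partition with $\tau\ge1$ levels and leaves of equal size $n_0\ge s$. A node $v$ has children $I_v,J_v$ and off-diagonal block $B_v=K(I_v,J_v)$.

The input is a list of symmetric families $K^{[j]}$. It consists either of $K^{[0]}=K$ alone or of $K^{[j]}=\delta^jK^{(j)}$ for $0\le j\le r$. We write $\mathcal B_v$ for the concatenation of the blocks $K^{[j]}(I_v,J_v)$. All random quantities are independent and are drawn once.

> **Algorithm 1. Regularized peeling**
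>
> For $\ell=1,\dots,\tau$, let $K_\ell^{[j]}$ be $K^{[j]}$ minus its approximated blocks from coarser levels. Perform Steps 1–3 for the nodes $v$ at level $\ell$.
>
> *Step 1.* Let $\Omega^{[j]}$ have $s$ columns, with $N(0,1/s)$ entries on the rows $\bigcup_vJ_v$ and zeros elsewhere. Compute $Y=\sum_jK_\ell^{[j]}\Omega^{[j]}$ and set $Y_v=Y(I_v,:)$.
>
> *Step 2.* Compute $Q_v=Y_v(Y_v^TY_v+\mu_\ell^2I)^{-1/2}$. With uniform random signs $\xi_v$, set $S(I_v,:)=\xi_vQ_v$ and $S(J_v,:)=0$.
>
> *Step 3.* Set $\hat B_v^{[j]}=\xi_vQ_v\big[(K_\ell^{[j]}S)(J_v,:)\big]^T$, and use its transpose below the diagonal.
>
> *Leaf level.* Multiply $K^{[0]}_{\tau+1}$ by stacked $n_0\times n_0$ identity matrices. Symmetrize the resulting blocks and place them on the diagonal of $\hat K=\hat K^{[0]}$.

The algorithm uses $2s\tau$ products with each input family and $n_0$ further products with $K$. The construction in [5] uses $K$ alone, takes $Q_v$ from a QR factorization, and has no signs.

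Let $F$ collect the errors in the coarser blocks, concatenated over $j$. The error at node $v$ is
$$\mathcal E_v=(I-Q_vQ_v^T)\mathcal B_v-\xi_vQ_v\sum_{w\ne v}\xi_wQ_w^TF(I_w,J_v), \tag{5.1}$$
where $w$ ranges over the same level.

### 5.2. Instability Without Regularization

The second term of (5.1) multiplies the basis of one block by the error of another. An orthonormal basis can rotate quickly even when its own block is negligible.

**Proposition 5.1.** *Fix $s$ and $\epsilon$. There are covariance families $K_h$, $h>0$, that are entire in $\theta$ and whose off-diagonal blocks have Frobenius norm at most $\epsilon$ on $|\operatorname{Im}\theta|\le2$, with the following property. For the two-level construction of [5], almost surely,*
$$\inf_{\theta\in[0,1]}\|K_h'-\hat K_h'\|_F\to\infty\qquad(h\to0).$$

*Proof.* Take four leaves $I_v,J_v,I_w,J_w$ of even size $m>s$. Put $g=\epsilon/\sqrt m$, and let $H$ be a real orthogonal skew-symmetric matrix. The diagonal blocks are identities, and the nonzero blocks above the diagonal are
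$$K(I_v,J_v)=g\,e^{-2/h}e^{\theta H/h},\qquad K(J_v,I_w)=K(I_w,J_w)=gI .$$
The stated norm bound holds. For real $\theta$ we have $\|K-I\|_2\le2g<1$, so $K$ is positive definite.

The first level leaves a nonzero error $E_0$, supported on $(J_v,I_w)$ and independent of $\theta$ and $h$. At the second level,
$$Y_v=B_v\Omega_v,\qquad Y_w=g\Omega_w+E_0^T\Omega_v .$$
Thus $Q_w$ is independent of $\theta$ and $h$, and $E_0Q_w\ne0$ almost surely. Up to column signs, $Q_v=e^{\theta H/h}Q_0$, where $Q_0$ is the orthogonal factor of $\Omega_v$.

In (5.1), the derivative of the first term has norm at most $\epsilon e^{-2/h}/h$. The derivative of the second has norm $\|E_0Q_w\|_F/h$. ∎

### 5.3. Error of the Regularized Construction

**Theorem 5.2.** *At a given $\theta$, suppose that $\mathrm{tail}_k(\mathcal B_v)\le\epsilon$ for all $v$, and put $\nu=\max_v\nu_\epsilon(\mathcal B_v)$. Let $s\ge\max(2k,12)$. Run Algorithm 1 with $\mu_\ell=3\Gamma^{\ell-1}\epsilon$, where $\Gamma=C_0\sqrt s$ and $C_0$ is a sufficiently large absolute constant. With probability at least $1-9\cdot2^{\tau-s/2}$,*
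$$\|K-\hat K\|_F\le(Cs)^{\tau/2}\epsilon,\qquad\|K'-\hat K'\|_F\le(Cs)^{\tau/2}\epsilon\,\nu .$$

*Proof.* We show by induction that the nodes at level $\ell$ satisfy
$$\|\mathcal E_v\|_F\le\Gamma^\ell\epsilon,\qquad\|\mathcal E_v'\|_F\le\Gamma^\ell\epsilon\nu. \tag{5.2}$$
Condition on the coarser levels and write $\mu=\mu_\ell$. The rows of $v$ meet one error block from each coarser level, as do its columns. The corresponding block row and block column of $F$ therefore have norm at most $2\Gamma^{\ell-1}\epsilon$. Those of $F'$ have norm at most $2\Gamma^{\ell-1}\epsilon\nu$.

*The first pass.* The matrix $Y_v$ is a Gaussian sketch of
$$X_v=[\,\mathcal B_v,\ (F(I_v,J_w))_{w\ne v}\,].$$
We have $\mathrm{tail}_k(X_v)\le\mu$, and (2.3) gives $\nu_\mu(X_v)\le6\nu$. Apply Lemma 4.4 with $t=2$. Except with probability $5\cdot2^{-s/2}$ per node, $\|Q_v'\|_F\le C\nu$, the first term of (5.1) has norm at most $C\sqrt k\mu$, and its derivative has norm at most $C\mu\nu$.

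*The second pass.* Condition also on the first pass, and put $T_w=Q_w^TF(I_w,J_v)$. Then
$$\sum_w\|T_w\|_F^2\le\mu^2,\qquad\sum_w\|T_w'\|_F^2\le C\mu^2\nu^2.$$
Hoeffding's inequality in Hilbert space [17, Theorem 3.5] states that
$$\mathbb P\Big(\big\|\textstyle\sum_w\xi_wT_w\big\|_F>u\,\big(\sum_w\|T_w\|_F^2\big)^{1/2}\Big)\le2e^{-u^2/2}.$$
Apply it with $u=\sqrt s$ to the $T_w$ and to the $T_w'$. Except with probability $4\cdot2^{-s/2}$ per node, the second term of (5.1) has norm at most $\sqrt s\mu$ and its derivative has norm at most $C\sqrt s\mu\nu$. These constants do not depend on $C_0$, so (5.2) follows for large $C_0$.

*The leaf level.* There are fewer than $2^\tau$ nodes, which gives the stated probability. The total off-diagonal error satisfies $\|F\|_F\le2^{(\tau+1)/2}\Gamma^\tau\epsilon$. Each leaf error is the symmetrized sum of the leaf-sized blocks in one block row of $F$. The leaf errors thus have total norm at most $2^{\tau/2}\|F\|_F$. The same estimates apply to $F'$, with the additional factor $\nu$. ∎

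**Corollary 5.3.** *Each of the following bounds holds, at each indicated $\theta$, with probability at least $1-9\cdot2^{\tau-s/2}$.*

*(i) Suppose all $B_v$ lie in $\mathcal C_r(k,\epsilon)$, or all lie in $\mathcal A(k,\epsilon)$, and run Algorithm 1 on $K$ alone. Outside a nonrandom set of parameters of measure at most $\eta$,*
$$\|K'-\hat K'\|_F\le\eta^{-1}(Cs)^{\tau/2}\epsilon\mathcal L .$$

*(ii) Suppose $K$ is $C^{r+1}$ and all $B_v$ lie in $\mathcal C_r(k,\epsilon)$. Run Algorithm 1 with $r$ derivatives, using $k_r,\epsilon_r$ in place of $k,\epsilon$. At every parameter,*
$$\|K'-\hat K'\|_F\le C_r\sqrt k\,(Cs)^{\tau/2}\epsilon^{r/(r+1)} .$$

*Proof.* For (i), Theorem 4.2 gives $\int_0^1\nu\le2^\tau\mathcal L$, and we apply Markov's inequality. For (ii), use (4.3) and (4.4) with $\mu=\epsilon_r$. ∎

*Asymptotic complexity.* When the tails decay geometrically in $k$, the factor $(Cs)^{\tau/2}$ is offset by increasing $k$ by $O(\tau\log s)$. For fixed $r$ and $n_0=O(s)$, the construction and its derivative use $O(s\log n)$ products with $K$ and its derivatives.

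### 5.4. Score Equations and Fisher Information

For $y\sim N(0,K)$, the score and the information are
$$\mathcal S=\tfrac12y^TK^{-1}K'K^{-1}y-\tfrac12\operatorname{tr}(K^{-1}K'),\qquad\mathcal I=\tfrac12\operatorname{tr}\big[(K^{-1}K')^2\big].$$
Let $\hat{\mathcal S},\hat{\mathcal I}$ be the same expressions evaluated with $\hat K$.

**Proposition 5.4.** *Suppose $K\succeq\sigma^2I$ and $\mathcal I>0$. Put $e_0=\|K-\hat K\|_F/\sigma^2$ and $e_1=\|K'-\hat K'\|_F/\sigma^2$. If $e_0\le1/2$, then $\hat K$ is positive definite and*
$$\Big(\frac{\mathbb E_y(\hat{\mathcal S}-\mathcal S)^2}{\mathcal I}\Big)^{1/2}+\Big|\sqrt{\hat{\mathcal I}/\mathcal I}-1\Big|\le C\Big(e_0+\frac{e_1}{\sqrt{\mathcal I}}\Big).$$

*Proof.* After a fixed linear change of the data, $K=I$ at the given $\theta$. The two errors are then at most $e_0$ and $e_1$, and $\|K'\|_F=\sqrt{2\mathcal I}$. For $a\in\{1/2,1\}$,
$$\|\hat K^{-a}\hat K'\hat K^{-a}-K'\|_F\le C(e_1+e_0\sqrt{\mathcal I}).$$
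The case $a=1/2$ gives the information bound. With $D=\hat K^{-1}\hat K'\hat K^{-1}$, the difference of the scores has variance $\frac12\|D-K'\|_F^2$ and mean $\frac12\operatorname{tr}[D(I-\hat K)]$. The case $a=1$ bounds both. ∎

Corollary 5.3 therefore controls the standardized score error and the information error that are measured numerically in [5].

## 6. Discussion

Differentiating a compression involves a loss that is absent for its values. No rule based on $K(\theta)$ alone is accurate at every parameter, and each additional derivative improves the worst-case exponent in a precise way. For a single block, however, the exceptional parameters occupy a small set. This is consistent with the good accuracy reported in [5].

There are two ways to leave the setting of Theorem 3.1. One can compress $K'$ separately, in which case the computed score is no longer the gradient of the computed likelihood. One can also interpolate between compressions stored at other parameter values.

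Our results have several limitations. We do not claim that the factor $ks\log s$ in Corollary 4.3 or the factor $(Cs)^{\tau/2}$ in Theorem 5.2 is sharp. The perforated sketches of [4] may reduce the latter. The regularized methods require a bound on $\epsilon$, and we have not tested them numerically. Finally, the probability bounds concern parameters chosen independently of the sketch. Extending them to the iterates of an optimizer, which depend on the sketch, remains open.

## References

[1] S. Ambikasaran, D. Foreman-Mackey, L. Greengard, D. W. Hogg, and M. O'Neil, *Fast direct methods for Gaussian processes*, IEEE Trans. Pattern Anal. Mach. Intell., 38 (2016).

[2] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[3] H. Bhatt, A. Alexanderian, and C. Chen, *Adaptive matrix-free HODLR approximation with global error control*, arXiv:2611.40382, 2026.

[4] T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson, *Near-optimal hierarchical matrix approximation from matrix-vector products*, Proc. SODA, 2025.

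[5] Y. Chen and M. Anitescu, *Scalable physics-based maximum likelihood estimation using hierarchical matrices*, arXiv:2303.10102, 2023.

[6] S. Chenakkod and M. Dereziński, *Accelerating power method with fast sketching for stronger low-rank approximation*, arXiv:2605.09755, 2026.

[7] A. Edelman and E. Kostlan, *How many zeros of a random polynomial are real?*, Bull. Amer. Math. Soc., 32 (1995).

[8] E. N. Epperly and J. A. Tropp, *Efficient error and variance estimation for randomized matrix computations*, SIAM J. Sci. Comput., 46 (2024).

[9] C. J. Geoga, M. Anitescu, and M. L. Stein, *Scalable Gaussian process computations using hierarchical matrices*, J. Comput. Graph. Statist., 29 (2020).

[10] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011).

[11] E. Kieri, C. Lubich, and H. Walach, *Discretized dynamical low-rank approximation in the presence of small singular values*, SIAM J. Numer. Anal., 54 (2016).

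[12] O. Koch and C. Lubich, *Dynamical low-rank approximation*, SIAM J. Matrix Anal. Appl., 29 (2007).

[13] D. Kressner and H. Y. Lam, *Randomized low-rank approximation of parameter-dependent matrices*, Numer. Linear Algebra Appl., 31 (2024).

[14] D. Kressner, J. Latz, S. Massei, and E. Ullmann, *Certified and fast computations with shallow covariance kernels*, Found. Data Sci., 2 (2020).

[15] L. Lin, J. Lu, and L. Ying, *Fast construction of hierarchical matrix representation from matrix-vector multiplication*, J. Comput. Phys., 230 (2011).

[16] P.-G. Martinsson, *Compressing rank-structured matrices via randomized sampling*, SIAM J. Sci. Comput., 38 (2016).

[17] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., 22 (1994).

[18] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

## Appendix A. Integrating the Relative Speed

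We prove Theorem 4.2. For $\rho>0$ define
$$g_\rho(X)=\rho\,\big\|(\rho^2I+XX^T)^{-1/2}X'(\rho^2I+X^TX)^{-1/2}\big\|_F .$$

*Step 1: Separating scales.* In $g_\rho(B)^2$, the term $(u_i^TB'v_j)^2$ has weight $\rho^2/[(\rho^2+\sigma_i^2)(\rho^2+\sigma_j^2)]$. Take the smallest $\rho\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\rho\ge\max(\sigma_i,\sigma_j)$. Then $\rho\le2$, and the weight is at least $1/[16(\epsilon^2+\sigma_i^2+\sigma_j^2)]$. Hence
$$\nu_\epsilon(B)\le4\sum_{\rho=2^a\epsilon\le2,\ a\ge0}g_\rho(B). \tag{A.1}$$

*Step 2: Perturbations.* Suppose $\|B-A\|_2\le b\rho$. Then
$$\rho^2I+AA^T\preceq(2+2b^2)(\rho^2I+BB^T),$$
and the same holds for the transposes. Therefore
$$g_\rho(B)\le(2+2b^2)\,g_\rho(A)+\|B'-A'\|_F/\rho. \tag{A.2}$$

*Step 3: Polynomial families.* Let $A$ have degree at most $d$ and rank at most $\kappa$ for all $\theta$. Let $w(\theta)$ list all minors of $A(\theta)/\rho$, including the empty minor $1$. Its entries have degree at most $\kappa d$. By the Cauchy–Binet formula,
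$$\langle w(x),w(y)\rangle=\det\big(I+A(x)^TA(y)/\rho^2\big).$$
Differentiating the logarithm gives
$$\partial_x\partial_y\log\langle w(x),w(y)\rangle\big|_{x=y=\theta}=\rho^2\operatorname{tr}\big[(\rho^2I+A^TA)^{-1}A'^T(\rho^2I+AA^T)^{-1}A'\big]=g_\rho(A)^2 .$$
The left side is the squared speed of $w/\|w\|$.

For a standard Gaussian vector $\zeta$, the expected number of zeros of $\langle\zeta,w\rangle$ in an interval equals $1/\pi$ times the length of $w/\|w\|$ over that interval [7]. Almost surely there are at most $\kappa d$ zeros. Thus
$$\int_{\mathbb R}g_\rho(A)\,d\theta\le\pi\kappa d. \tag{A.3}$$

*Step 4: Finite smoothness.* For $\epsilon\le\rho\le2$, divide $[0,1]$ into $\lceil\rho^{-1/(r+1)}\rceil$ equal intervals. On each interval $J$, Lemma 2.1 supplies $A$ with
$$\|B-A\|_F\le C_r\rho,\qquad\int_J\|B'-A'\|_F\le C_r\rho.$$
By (A.2) and (A.3), $\int_Jg_\rho(B)\le C_rk$. Hence $\int_0^1g_\rho(B)\le C_rk\rho^{-1/(r+1)}$. Summing the geometric series in (A.1) proves the first bound.

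*Step 5: Analytic families.* A Chebyshev interpolant $T$ of degree $d\le C_U\log(1/\epsilon)$ approximates $B$ and $B'$ within $\epsilon$. Its Lebesgue constant satisfies $\Lambda\le C\log(d+1)$ [18].

Let $A$ interpolate best rank-$k$ approximations of $B$ at the same nodes. Then $\operatorname{rank}A\le(d+1)k$ and $\|T-A\|_F\le\Lambda\epsilon$. Markov's polynomial inequality, applied to each linear functional of $T-A$, gives $\|T'-A'\|_F\le2d^2\Lambda\epsilon$.

By (A.2) and (A.3), $\int_0^1g_\rho(B)\le Ckd^2\log^2(d+1)$ for all $\rho\ge\epsilon$. The sum in (A.1) has $O(\log(1/\epsilon))$ terms, which proves the second bound. ∎

## Appendix B. Differentiating the Regularized Sketch

We prove Lemma 4.4.

*Step 1: Functions of singular values.* Let $f$ be smooth and odd, with $|f|\le1$ and $|f'(x)|\le(\mu^2+x^2)^{-1/2}$. Write $f(Y)=\sum_if(\sigma_i)u_iv_i^T$. We claim that
$$\|(f(Y))'\|_F\le7\nu_\mu(Y). \tag{B.1}$$
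For $|y|\le|x|$, the absolute value of the divided difference $f[x,y]$ is at most

- $1/\mu$, if $|x|<\mu$;
- $(\mu^2+x^2/4)^{-1/2}$, if $|x-y|<|x|/2$;
- $4/|x|$, in the remaining case.

In each case $|f[x,y]|\le7(\mu^2+x^2+y^2)^{-1/2}$.

Let $\mathcal Y=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix}$ have eigenvalues $\lambda_a$. In its eigenbasis, the Daleckii–Krein formula [2, Theorem V.3.3] reads $(f(\mathcal Y))'_{ab}=f[\lambda_a,\lambda_b]\mathcal Y'_{ab}$. The sum
$$\sum_{a,b}\frac{(\mathcal Y'_{ab})^2}{\mu^2+\lambda_a^2+\lambda_b^2}$$
has the same value in every orthonormal eigenbasis of $\mathcal Y^2$, and so equals $2\nu_\mu(Y)^2$. The off-diagonal blocks of $f(\mathcal Y)$ are $f(Y)$ and its transpose, and (B.1) follows.

Apply (B.1) to $x/\sqrt{x^2+\mu^2}$ and to $\mu x/(x^2+\mu^2)$. This gives
$$\|Q'\|_F\le7\nu_\mu(Y),\qquad\|M'\|_F\le14\nu_\mu(Y),\qquad\|(MY)'\|_F\le7\mu\,\nu_\mu(Y). \tag{B.2}$$
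We also have $\|M\|_2\le1$ and $\|MY\|_2\le\mu/2$.

*Step 2: The random quantities.* Put $\nu=\nu_\mu(X)$ and take the minimizer $L,R,N$ in (2.2). Choose $V$ with $k$ orthonormal columns such that $A=AVV^T$, and put $D=(V^T\Omega)^+V^T$. With the convention $0/0=0$, define
$$\gamma=\max\Big\{1,\ \|D\|_2,\ \frac{\|G\Omega\|_2}\mu,\ \frac{\|G\Omega\|_F}{\sqrt k\mu},\ \frac{\|R\Omega\|_F}\nu,\ \frac{\|N\Omega\|_F}{\mu\nu}\Big\}.$$
For a fixed matrix $Z$, each of the inequalities
$$\|Z\Omega\|_2\le(1+t)\|Z\|_2+\|Z\|_F/\sqrt s,\qquad\|Z\Omega\|_F\le(1+t)\|Z\|_F$$
fails with probability at most $e^{-st^2/2}$ [10, Propositions 10.1 and 10.3]. The inequality $\|D\|_2\le e\,s\,t/(s-k+1)$ fails with probability at most $t^{-(s-k+1)}$ [10, Proposition 10.4]. A union bound gives $\mathbb P(\gamma>6t)\le5t^{-s/2}$ for $t\ge1$.

*Step 3: The error.* Since $A\Omega D=A$, we have
$$X=YD+H,\qquad H=G-G\Omega D.$$
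Here $\|H\|_2\le2\gamma^2\mu$ and $\|H\|_F\le2\gamma^2\sqrt k\mu$. From $E=(MY)D+MH$ and $\operatorname{rank}D\le k$, we obtain
$$\|E\|_2\le3\gamma^2\mu,\qquad\|E\|_F\le3\gamma^2\sqrt k\mu .$$

*Step 4: The derivatives.* The decomposition
$$Y'=LY+Y(DR\Omega)+(HR\Omega+N\Omega)$$
and (2.2) give $\nu_\mu(Y)\le5\gamma^3\nu$. Together with (B.2), this proves the bound on $Q'$.

Finally, expand $E'=M'X+MX'$ using $X=YD+H$ and $X(I-\Omega D)=H$. No derivative of $D$ or $H$ is needed, and we obtain
$$E'=(MY)'D+M'H+MLH+(ER+MN)(I-\Omega D).$$
By (B.2), Step 3 and the definition of $\gamma$, each of the four terms has Frobenius norm at most $C\gamma^5\mu\nu$. ∎
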